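# Linking clones with many hits: the asymptotic worst case of 2-Consecutive-Ones Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2-Consecutive-Ones Mapping, the probes of a clone-probe hybridization matrix are ordered, and as few ones as possible are declared false positives, so that every row keeps at most two ones and these are adjacent. A row with $k$ ones incurs $k-2$ false positives if the order places two of them side by side, in which case we call the row *linked*, and $k-1$ otherwise. We ask how many rows can always be linked, and answer the question asymptotically for large $k$. Among matrices with $m$ rows, at least $k$ ones per row, and any number of columns, the worst case is $(1+o(1))\min\{m,k\sqrt m\}$ as $k\to\infty$, uniformly in $m$. In particular, the smallest such matrix whose rows cannot all be linked has $(1+o(1))k^2$ rows, so projective planes are asymptotically the smallest obstructions. The proof uses a relaxation that charges each probe adjacency the Euclidean norm of its contributions to the rows. We round it by an iterative argument followed by a hypergraph matching.

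**Keywords** Physical mapping of chromosomes, consecutive ones property, extremal set theory, iterative rounding, hypergraph matching

## 1 Introduction

When a chromosome is mapped with nonoverlapping probes of the same length as the clones, a clone can overlap at most two probes, and these must be neighbors. Christof and Kececioglu [4] used this fact to formulate the recovery of the probe order as *2-Consecutive-Ones Mapping*. The task is to erase the fewest ones from the hybridization matrix so that, under some order of the columns, each row has at most two ones and has them consecutively.

The problem has an obvious lower bound. A row with $k\ge2$ ones must lose $k-2$ of them, and the sum of these losses is the value of the linear program from which the branch-and-cut algorithm of [4] starts. A row loses one more exactly when the order makes no two of its probes adjacent, so that the clone cannot serve as a linking clone. The cutting planes and the branching serve to account for these extra losses.

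How many clones does it take before an extra loss is unavoidable? Equivalently, how many *arbitrary* clones with $k$ hits each can all be explained as linking clones by a suitable order?

A projective plane with $k$ points per line gives an upper bound. Take its $k^2-k+1$ points as probes and its $k^2-k+1$ lines as clones. An order has only $k^2-k$ adjacencies and each lies on one line, so some clone is not linked.

We show that for large $k$ this example is asymptotically the smallest: any $(1-o(1))k^2$ clones with at least $k$ hits each can all be linked. More generally, out of any $m$ such clones one can link $\min\{m,(1-o(1))k\sqrt m\}$, and this is asymptotically tight for every $m$. Nothing is assumed about the number of probes, the column sums, or the intersections of the rows.

**Related work** We know of no earlier study of this extremal question. Its form is that of Erdős's problem on the smallest hypergraph without Property B [7], and of the analogous problem for vertex orders studied by Duffus, Kay and Rödl [6]. The closest sufficient condition we know is the pairing criterion of Hales and Jewett [10]. By Hall's theorem, the rows contain disjoint pairs of probes if no column has more than $k/2$ ones. With no hypothesis on the columns, this handles $k/2$ rows. Maximizing the number of linked rows is a traveling-salesman problem with a submodular reward. Jawaid and Smith [11] give constant-factor approximations for such problems, but these do not bound the optimum itself.

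Two standard tools come close to our theorem. The first is greedy covering, which loses a factor $1+\frac12+\dots+\frac1j$ on sets of size $j$ [5, 14]; see [3, 9] for refinements. We can afford to lose only $\sqrt j$, which is smaller for $2\le j\le6$. The second is the matching theorem of Frankl, Rödl and Pippenger [8], in the fractional form due to Kahn [12]. It loses nothing asymptotically, but it needs small codegrees, and this fails when two rows share many probes. The extension by Kahn and Kayll [13] still needs small weights on triples.

We therefore round the strongly overlapping rows first, and leave an instance to which Kahn's theorem applies. The dimension count in this step is of the kind introduced by Beck and Fiala [2]. The aim of preserving many statistics during iterative rounding also appears in the work of Bansal [1].

**Plan of the paper** Section 2 states the results. Section 3 gives the relaxation and the rounding lemma, which is proved in the Appendix. Section 4 links almost all rows when every pair of probes lies in a bounded number of rows. Section 5 derives the general theorem, and Section 6 lists open questions.

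## 2 The problem

Let $H$ be a 0-1 matrix with $m$ rows. We identify a row with the set $S$ of probes, or columns, in which it has ones. Rows are nonempty and may be repeated. A *path system* is a collection of vertex-disjoint paths on the probes.

**Definition 1 (Linked rows)** A path system *links* a row if the row contains both ends of one of its edges. We write $\lambda(H)$ for the largest number of rows linked by one path system. We write $m^*(k)$ for the smallest $m$ such that some $H$ with $m$ rows, each having at least $k$ ones, satisfies $\lambda(H)<m$. □

Every path system extends to a probe order. Hence the optimum of 2-Consecutive-Ones Mapping is
$$\sum_S(|S|-1)-\lambda(H).$$
Deleting rows or ones cannot increase $\lambda$, so we may trim the matrix freely when proving lower bounds.

**Lemma 1** *Let $q\ge\max\{k,\sqrt m\}$ be prime. There is a matrix $H$ with $m$ rows, exactly $k$ ones per row, and $\lambda(H)<kq$.*

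**Proof** Take the probes $\{1,\dots,k\}\times\mathbb F_q$ and any $m$ of the $q^2$ rows $\{(i,ai+b):1\le i\le k\}$ with $a,b\in\mathbb F_q$. Two probes lie together in at most one row, and a path system has fewer than $kq$ edges. □

Our main result is that, for large $k$, no matrix is substantially worse.

**Theorem 1** *For every $\varepsilon>0$ there is a $k_0$ such that the following holds for all $k\ge k_0$ and all $m$. If $H$ has $m$ rows, each with at least $k$ ones, then*
$$\lambda(H)\ \ge\ \min\bigl\{m,\ (1-\varepsilon)k\sqrt m\,\bigr\}.$$

**Corollary 1** *As $k\to\infty$, the minimum of $\lambda(H)$ over these matrices is $(1+o(1))\min\{m,k\sqrt m\}$, uniformly in $m$. Moreover $m^*(k)=(1+o(1))k^2$.*

**Proof** The lower bounds follow from Theorem 1. For the upper bounds, use $\lambda(H)\le m$, Lemma 1, and the fact that the least prime above $x$ is $(1+o(1))x$. For $m^*(k)$, take the least prime $q\ge k$ and $m=kq$. □

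## 3 A Euclidean relaxation

We begin with a restricted class of matrices.

**Definition 2** In a *$(k,t,J)$-matrix*, the probes are partitioned into $t$ *blocks*, and a *pair* means two probes of the same block. There are at most $k^2$ rows. Each row has exactly $k$ probes, at most $2k/t$ of them in any one block. For each pair $e$, the set $H(e)$ of rows containing $e$ has size at most $J$. □

Blocks are needed only for the range $m>k^2$ of Theorem 1, and the reader may take $t=1$ at first.

In the relaxation, a pair $e$ gives a nonnegative amount $f_{e,S}$ to each row $S\in H(e)$. The *credit* of a row is $\mathrm{cr}(S)=\sum_e f_{e,S}$. The *weight* of a pair is the Euclidean norm $x_e=\|f_e\|$. The *load* of a probe $v$ is $\sum_{e\ni v}x_e$. Note that
$$x_e\ \le\ \sum_S f_{e,S}\ \le\ Jx_e. \tag{1}$$

**Lemma 2** *Let $H$ be a $(k,t,J)$-matrix, let $R\ge2$ be an integer with $k\ge R^2t$, and put $B=4R^2\sqrt J$. There are vectors $f_e$ with the following properties.*

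(i) *Every probe has load at most $2$.*

(ii) *For every row $S$ and probe $v$, the pairs $e$ with $v\in e\subseteq S$ have total weight at most $B/k$.*

(iii) *Every row has credit at most $1$, and $\sum_S(1-\mathrm{cr}(S))\le4Jk^2/R$.*

**Proof** Let $\chi$ color the probes with $0,\dots,R$. A *class* consists of the probes of one color in one block. For each class $Q$ and row $S$ with $h=|S\cap Q|\ge k/(tR^2)$, set
$$f^\chi_{e,S}=\frac2{kh}\qquad\text{for all pairs }e\subseteq S\cap Q.$$
All other entries are zero.

In this case $Q$ gives $S$ credit $(h-1)/k$. Whether or not $h$ reaches the threshold, the credit from $Q$ falls short of $h/k$ by at most $1/(tR^2)$. There are at most $t(R+1)$ classes, so every row has credit between $1-2/R$ and $1$. Each weight $x_e^\chi$ is at most $2tR^2\sqrt J/k^2$, which gives (ii).

For every class $Q$, each row contributes at most $\binom h2\cdot4/(kh)^2\le2/k^2$ to $\sum_{e\subseteq Q}(x^\chi_e)^2$. This sum is therefore at most $2$, and Cauchy–Schwarz gives
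$$\sum_{e\subseteq Q}x^\chi_e\ \le\ \sqrt{2\binom{|Q|}2}\ \le\ |Q|.$$
So the loads $\ell^\chi(v)$ average at most $2$ on every class. By (1), they sum to at most $2k^2$.

Given numbers $y_v\in[0,1]$, take $\chi(v)=\lfloor Ry_v\rfloor$. Then
$$\sum_v y_v(\ell^\chi(v)-2)\ \le\ \sum_v\frac{\chi(v)}R(\ell^\chi(v)-2)+\frac1R\sum_v\ell^\chi(v)\ \le\ \frac{2k^2}R.$$
By the minimax theorem, one distribution on colorings satisfies this inequality in expectation for all $y$. Writing $z^+=\max\{z,0\}$, we get
$$\sum_v(\mathbb E\,\ell^\chi(v)-2)^+\le2k^2/R.$$

Put $f_e=\mathbb E f_e^\chi$. By convexity, $x_e\le\mathbb E x_e^\chi$. Visit the overloaded probes in turn, and scale down the vectors at each until its load is $2$. This removes weight at most $2k^2/R$, and hence credit at most $2Jk^2/R$. Properties (i)–(iii) follow. □

By (1) and (iii), the total weight is at most $k^2$. By (ii), the pairs inside any one row have total weight at most $B/2$.

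The Euclidean norm was chosen because covers measured in this way can be rounded with almost no loss.

**Definition 3 (Euclidean cover)** Let $\mathcal T$ be a family of sets. A nonnegative vector $Y\in\mathbb R^{\mathcal T}$ is a *Euclidean cover* of a set $U$ if there are nonnegative vectors $g_T\in\mathbb R^{T\cap U}$ such that $\|g_T\|\le Y_T$ for all $T$, and $\sum_{T\ni S}g_{T,S}=1$ for all $S\in U$. We call $g$ a *witness*. □

Requiring the last sums to be at least $1$ gives the same notion.

**Lemma 3** *For all $J,D\ge1$, $b>\sqrt J$ and $\Lambda,\varepsilon>0$ there is a $\sigma>0$ with the following property. Let $\mathcal T$ be a family of nonempty subsets of a ground set with at most $N$ elements. Suppose that each member has size at most $J$ and that each element lies in at most $D$ members. Let $p\in[0,b]^{\mathcal T}$ be a Euclidean cover of a subset $U_0$. Let $\Phi$ be a polynomial that satisfies, on $[0,b]^{\mathcal T}$ and for all $T,T'$,*
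$$|\partial_T\Phi|\le\Lambda,\qquad\sum_{T''}|\partial_T\partial_{T''}\Phi|\le\Lambda,\qquad|\partial_T\partial_{T'}\Phi|\le\sigma.$$
*Then there are $\mathcal C\subseteq\mathcal T$ and $Y\in[0,b]^{\mathcal T}$ such that*

(i) *$|\mathcal C|\le N$, and $\mathcal C$ covers all but at most $\varepsilon N$ elements of $U_0$;*

(ii) *$Y_T\ge1$ for all $T\in\mathcal C$;*

(iii) *$\Phi(Y)\le\Phi(p)+\varepsilon N$.*

The proof is in the Appendix.

## 4 Constructing a probe order

In a hypergraph with nonnegative edge weights, the *degree* of a vertex is the total weight of the edges containing it. The *codegree* of two vertices is the total weight of the edges containing both. We use the following result.

**Theorem 2 (Kahn [12])** *For every $r$ and $\varepsilon>0$ there is a $\xi>0$ such that the following holds. If a weighted $r$-uniform hypergraph has total weight $\omega$, all degrees at most $1$, and all codegrees at most $\xi$, then it has a matching of at least $(1-\varepsilon)\omega$ edges.*

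**Lemma 4** *For all $J$ and $0<\delta<1$ there is a $\kappa_0$ such that every $(k,t,J)$-matrix with $k\ge\kappa_0t$ has a path system, with all edges inside blocks, that links all but at most $\delta k^2$ rows.*

**Proof** Put $\varepsilon=\delta/(18J^2)$, and apply Lemma 2 with $R=\lceil4J/\varepsilon^2\rceil$. The total *deficit* $\sum_S(1-\mathrm{cr}(S))$ is then at most $\varepsilon^2k^2$.

*Step 1: forming clusters.* The *overlap* of two distinct rows is the total weight of the pairs contained in both. Overlaps are computed now and are not updated later. The overlaps of one row sum to at most $JB$, and all overlaps together sum to at most $J^2k^2$.

We use a sequence $1=\alpha_0>\alpha_1>\dots>\alpha_I>0$, where $I=\lceil J^3/\varepsilon^2\rceil$. Each $\alpha_{i+1}$ is sufficiently small in terms of $J$, $\varepsilon$ and $\alpha_i$, as specified at the end of the proof. For some $i$, the overlaps with values in $(\alpha_{i+1},\alpha_i]$ sum to at most $\varepsilon^2k^2/J$. Put $\alpha=\alpha_i$ and $\beta=\alpha_{i+1}$. Discard every pair that lies in two rows whose overlap is in $(\beta,\alpha]$. By (1), this adds at most $\varepsilon^2k^2$ to the deficit. Also discard the pairs of weight zero.

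Join two rows when their overlap exceeds $\alpha$. The resulting graph has maximum degree at most $JB/\alpha$. So each row lies in at most $D$ connected sets of size at most $J$, where $D$ depends only on $J,\varepsilon,\alpha$.

For a remaining pair $e$, let $\mathcal T(e)$ be the set of components of the subgraph induced by $H(e)$. We call these components *clusters*, and put
$$p_T=\sum_{e:\ T\in\mathcal T(e)}x_e.$$
While some cluster has $0<p_T<\gamma:=\varepsilon^2/(JD)$, discard all pairs $e$ with $T\in\mathcal T(e)$. This happens at most $Dk^2$ times, so it adds at most $\varepsilon^2k^2$ to the deficit. Let $\mathcal T$ consist of the clusters that still have $p_T>0$.

The deficit is now at most $3\varepsilon^2k^2$. Hence the set $U_0$ of rows with credit at least $1-\varepsilon$ omits at most $3\varepsilon k^2$ rows. Divide all $f_e$, $x_e$ and $p_T$ by $1-\varepsilon$. Loads are now at most $2+4\varepsilon$, the total weight is at most $2k^2$, and $\gamma\le p_T\le B$.

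For $T\in\mathcal T$, let $g_T$ be the sum of the restrictions of $f_e$ to $T\cap U_0$, over all $e$ with $T\in\mathcal T(e)$. The triangle inequality gives $\|g_T\|\le p_T$. Since $\mathcal T(e)$ partitions $H(e)$, the vector $p$ is a Euclidean cover of $U_0$.

From now on, $C$ denotes a constant that may change between occurrences. It depends on $J,\varepsilon,\alpha$, but **not on $\beta$**, $k$, $t$ or $H$.

A *node* is a probe or a cluster in $\mathcal T$. A pair $e$ *meets* its two probes and the clusters in $\mathcal T(e)$. For distinct nodes $z,z'$, let $x(z,z')$ be the total weight of the pairs that meet both, and set $x(z,z)=0$. For $k\ge B/\beta$,
$$x(z,z')\le2\beta,\qquad\sum_{z'}x(z,z')\le C. \tag{2}$$
If one node is a probe, the first bound follows from Lemma 2(ii). If both are clusters and some remaining pair meets both, choose one row from each. These rows are not joined and the pair was not discarded, so their overlap is at most $\beta$. Every pair counted in $x(z,z')$ lies in both rows, which proves the first bound. The second holds because the pairs meeting a node have total weight at most $C$, and each pair meets at most $J+2$ nodes.

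*Step 2: selecting clusters.* Put $b=B+J$. For $Y\in[0,b]^{\mathcal T}$, define the polynomials
$$x_e(Y)=x_e\prod_{T\in\mathcal T(e)}\frac{Y_T}{p_T},\qquad L_v(Y)=\frac12\sum_{e\ni v}x_e(Y),\qquad L_T(Y)=\sum_{e:\ T\in\mathcal T(e)}\frac{x_e(Y)}{Y_T}.$$
Thus $L_v(p)\le1+2\varepsilon$ for every probe, and $L_T(p)=1$ for every cluster. We want to keep these values nearly unchanged, so we take
$$\Phi(Y)=\sum_z\bigl(L_z(Y)-L_z(p)\bigr)^2,$$
where $z$ ranges over all nodes.

Each pair $e$ that meets $z$ contributes to $L_z$ a multilinear monomial of degree at most $J$, with coefficient at most $\gamma^{-J}x_e$. Also, $L_T$ does not involve $Y_T$. So on $[0,b]^{\mathcal T}$,
$$|L_z|\le C,\qquad|\partial_TL_z|\le C\,x(z,T),\qquad\sum_z|\partial_T\partial_{T'}L_z|\le C\,x(T,T').$$
Together with (2), this gives $|\partial_T\Phi|\le C$ and
$$|\partial_T\partial_{T'}\Phi|\ \le\ C\sum_zx(z,T)\,x(z,T')+C\,x(T,T').$$
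By (2) again, the right side is at most $C\beta$, and its sum over $T'$ is at most $C$.

For small $\beta$ we can therefore apply Lemma 3 with $N=k^2$ and error $\varepsilon^2$. We obtain a family $\mathcal C$ of at most $k^2$ clusters that covers all but $4\varepsilon k^2$ rows of $H$. We also obtain a vector $Y$ with $Y_T\ge1$ on $\mathcal C$ and $\Phi(Y)\le\varepsilon^2k^2$.

*Step 3: a fractional matching.* Let $M=\lceil J/\varepsilon\rceil$, and give each probe an independent uniform *level* in $\mathbb Z_M$. A pair $\{u,v\}$ becomes an *arc* $u\to v$ if the level of $v$ is one more than that of $u$.

Form a hypergraph whose vertices are the clusters in $\mathcal C$ and two copies $v^{\rm out},v^{\rm in}$ of each probe. For an arc $u\to v$ arising from a pair $e$, distribute the weight $\frac M2x_e(Y)$ over the edges
$$\{u^{\rm out},v^{\rm in}\}\cup\mathcal S,\qquad\mathcal S\subseteq\mathcal T(e)\cap\mathcal C.$$
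The share of $\mathcal S$ is the probability of obtaining $\mathcal S$ when each $T\in\mathcal T(e)\cap\mathcal C$ is kept independently with probability $1/Y_T$.

A vertex that comes from the node $z$ has expected degree $L_z(Y)$. Its degree is a sum of one term per pair. Each term lies in $[0,C/k]$ and depends only on the difference between the two levels of its pair. These differences are pairwise independent, so the variance of the degree is at most $C/k$ times its mean. The means sum to at most $Ck^2$, so the variances sum to at most $Ck$.

Fix levels for which the squared deviations from the means sum to at most $Ck$. For a vertex that comes from $z$, let $\Delta$ be its degree minus $L_z(p)$. Each node gives at most two vertices, so for large $k$,
$$\sum\Delta^2\ \le\ 4\Phi(Y)+2Ck\ \le\ 5\varepsilon^2k^2.$$
By Cauchy–Schwarz, the degrees of the clusters sum to at least $|\mathcal C|-3\varepsilon k^2$. Since $(\Delta-\varepsilon)^+\le\Delta^2/\varepsilon$, the amounts by which degrees exceed $1+3\varepsilon$ sum to at most $5\varepsilon k^2$.

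Remove weight at most $5\varepsilon k^2$ to eliminate these excesses. Then divide all weights by $1+3\varepsilon$, and drop the edges that contain no cluster. All degrees are now at most $1$, and all codegrees are at most $C\beta$ by (2). The total weight $\omega$ is at most $|\mathcal C|\le k^2$. The degrees of the clusters have a sum
$$\Gamma\ \ge\ |\mathcal C|-11J\varepsilon k^2.$$

*Step 4: the paths.* Put $W=J\omega-\Gamma\ge0$, and add $\lceil W\rceil+k$ dummy vertices. Replace each edge by all its completions with dummy vertices to size $J+2$, dividing its weight equally among them. The dummy vertices have equal degrees with sum $W$, so each has degree at most $1$. Every codegree that involves a dummy vertex is at most $2J/k$.

For small $\beta$ and large $k$, Theorem 2 gives a matching of at least $(1-\varepsilon)\omega$ edges. Each edge contains $J$ vertices that are clusters or dummies. So the number of matched clusters is at least
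$$(1-\varepsilon)J\omega-(W+k+1)\ \ge\ \Gamma-J\varepsilon k^2-k-1\ \ge\ |\mathcal C|-13J\varepsilon k^2.$$

Every row of a matched cluster contains both ends of the corresponding arc. There are at most $k^2$ of these arcs, since each edge contains a cluster. They form vertex-disjoint directed paths and cycles, and the levels force each cycle to have length at least $M$. Deleting one arc from each cycle affects at most $Jk^2/M\le\varepsilon k^2$ rows. The resulting path system leaves at most
$$(4\varepsilon+13J^2\varepsilon+\varepsilon)k^2\le\delta k^2$$
rows unlinked.

It remains to fix the constants. The only requirements on $\beta$ were that $C\beta$ be at most the $\sigma$ of Lemma 3 and the $\xi$ of Theorem 2. All of $C,\sigma,\xi$ depend only on $J,\varepsilon,\alpha$. This defines $\alpha_{i+1}$ from $\alpha_i$, independently of $H$. We then take $\kappa_0\ge R^2$ large enough for each of the finitely many values of $i$. □

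## 5 General matrices

### 5.1 Pairs that lie in many rows

**Lemma 5** *For every $0<\delta<1$ there is a $\kappa_1$ such that the following holds for all $\kappa\ge\kappa_1$ and $t\ge1$. Suppose that the probes are partitioned into $t$ blocks, that each row has at least $\kappa$ probes in every block, and that there are at most $(t\kappa)^2$ rows. Then some path system with all edges inside blocks links all but at most $\delta(t\kappa)^2$ rows.*

**Proof** Trim each row to exactly $\kappa$ probes per block. Put $k=t\kappa$ and $\varepsilon=\delta/8$.

Call a probe *heavy* if it lies in at least $k/\varepsilon^3$ rows. Each block has at most $\varepsilon^3k\kappa$ heavy probes. Arrange the heavy probes of each block in a uniformly random path, independently for different blocks. A random path on $n$ probes fails to link a given set of $h\ge1$ of them with probability
$$\binom{n-h+1}h\Big/\binom nh\ \le\ \Bigl(1-\frac{h-1}n\Bigr)^h\ \le\ e^{-h(h-1)/n}.$$

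Suppose that a row has $h_j$ heavy probes in block $j$, with $\sum_jh_j\ge\varepsilon k$. If $\varepsilon\kappa\ge2$, convexity gives $\sum_jh_j(h_j-1)\ge\varepsilon^2k\kappa/2$. So the row stays unlinked with probability at most $e^{-1/(2\varepsilon)}\le\varepsilon$. Fix paths that leave at most $\varepsilon k^2$ such rows unlinked. Delete all such rows and all heavy probes.

Next put $J=\lceil\varepsilon^{-5}\rceil$. While two remaining probes of one block lie together in more than $J$ remaining rows, make them a one-edge path, and delete them and the rows they link. This deletes at most $2\varepsilon^5k^2$ probes, none of them heavy, and hence at most $2\varepsilon^2k^3$ ones from the surviving rows. Discard the at most $2\varepsilon k^2$ rows that lose more than $\varepsilon k$ ones in this step.

The remaining rows have at least $k'=\lceil(1-2\varepsilon)k\rceil\ge k/2$ probes. Trim them to size $k'$, and discard at most $4\varepsilon k^2$ more rows so that at most $k'^2$ remain. This leaves a $(k',t,J)$-matrix. For large $\kappa$, Lemma 4 links all but $\varepsilon k^2$ of its rows. In total, at most $8\varepsilon k^2$ rows are unlinked. □

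### 5.2 Linking the last rows

**Lemma 6** *For every $0<\varepsilon<1$ and all sufficiently large $k$, any collection of at most $(1-\varepsilon)k^2$ rows, each with at least $k$ ones, is linked by one path system.*

**Proof** We first show that there is an absolute constant $A$ such that, for every $r$:

(∗) Among at most $r^2/9$ rows of size at least $r$, all but $A$ can be linked.

Fix a large $r_0$ and put $A=r_0^2$, so that (∗) is trivial for $r\le r_0$. For larger $r$, split the probes at random into two halves. By the Chernoff bound and a union bound, some split leaves every row with at least $r'=\lceil r/3\rceil$ probes in each half. Apply Lemma 5 to the first half with $t=1$, $\kappa=r'$ and $\delta=1/9$. At most $r'^2/9$ rows stay unlinked, and induction on the second half proves (∗).

Now split the probes at random into three parts, with probabilities $1-\varepsilon/3$, $\varepsilon/6$ and $\varepsilon/6$. For large $k$, some split leaves every row with at least $(1-\varepsilon/2)k$ probes in the first part and at least $\varepsilon k/7$ in each of the others.

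Since $1-\varepsilon\le(1-\varepsilon/2)^2$, Lemma 5 applies to the first part. With $\delta=\varepsilon^2/441$, it leaves at most $(\varepsilon k/7)^2/9$ rows unlinked. By (∗), the second part links all but $A$ of these. Each of the last rows has at least $2A$ probes in the third part, so we can greedily choose disjoint pairs for them. □

### 5.3 Any number of rows

**Proof of Theorem 1** We may assume $\varepsilon<1$. If $m\le k^2$, apply Lemma 6 to $\min\{m,\lfloor(1-\varepsilon/2)k^2\rfloor\}$ of the rows. For large $k$ this number is at least $\min\{m,(1-\varepsilon)k\sqrt m\}$.

Now let $m>k^2$. Put
$$\delta=\varepsilon/15,\qquad s=\lceil1/\delta\rceil,\qquad\kappa=\lfloor(1-\delta)k/s\rfloor,\qquad t=\lceil\sqrt m/\kappa\rceil,\qquad a=\lfloor t/s\rfloor.$$
Then $t\ge s$, so $a\ge1$ and $t\le2as$.

Split the probes uniformly at random into $s$ pieces. Call a row *good* if it has at least $\kappa$ probes in every piece. For large $k$, each row is good with probability at least $1-\delta$. Fix a split with at least $(1-\delta)m$ good rows.

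We build a matrix with $t$ blocks whose rows correspond to the good rows. First place $a$ copies of the good rows side by side on disjoint sets of probes, each copy divided into its $s$ pieces. Then append $t-as<s$ further blocks. Each is a matrix from Lemma 1 with $\kappa$ ones per row, for a prime $q$ between $\sqrt m$ and $(1+\delta)\sqrt m$.

Since $m\le(t\kappa)^2\le4m$, Lemma 5 gives a path system with all edges inside blocks that links at least $(1-5\delta)m$ rows. Each copy links at most $\lambda(H)$ rows, and each appended block links at most $\kappa q$. Using $(t-as)\kappa\le\sqrt m$, we obtain
$$a\lambda(H)\ \ge\ (1-6\delta)m-(t-as)\kappa\sqrt m.$$
We also have $(t-1)\kappa\sqrt m\le m\le2as\kappa\sqrt m$. Therefore
$$a\lambda(H)\ \ge\ (as-1-12\delta as)\,\kappa\sqrt m\ \ge\ (1-13\delta)\,as\kappa\sqrt m.$$
For large $k$ we have $s\kappa\ge(1-2\delta)k$, and so $\lambda(H)\ge(1-15\delta)k\sqrt m$. □

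## 6 Conclusion

For clones with at least $k$ hits, we have determined the worst case of 2-Consecutive-Ones Mapping asymptotically as $k\to\infty$. With at most $(1-o(1))k^2$ clones, the row-sum bound is the exact optimum for every matrix. Beyond that point, the matrices built from lines in a finite plane are asymptotically the hardest to link. The threshold $k_0$ in our proof is very large, so the theorem does not cover the sparse laboratory data of [4], where few rows have more than five ones.

**Further research** We conjecture that $m^*(k)\ge k^2-k+1$ for every $k\ge2$, which would make projective planes exactly extremal. For fixed $k\ge3$ and $m\to\infty$, Steiner systems give matrices with $\lambda(H)\le(1+o(1))\sqrt{k(k-1)m}$. We do not know whether this is the worst case.

## A Rounding Euclidean covers

**Proof of Lemma 3** Put $\eta=\varepsilon/(2Db^2)$ and
$$\Psi(Y)=\Phi(Y)-\eta\|Y\|^2.$$
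For $\mathcal C\subseteq\mathcal T$, let $U$ be the set of elements of $U_0$ not covered by $\mathcal C$. Let $K(\mathcal C)$ be the set of Euclidean covers $Y\in[0,b]^{\mathcal T}$ of $U$ that satisfy $Y_T\ge1$ on $\mathcal C$. This set is nonempty, compact and convex. Let $\mu(\mathcal C)$ be the minimum of $\Psi$ on it.

We claim that if $\sigma$ is small enough and $|U|>\varepsilon N$, then some $T_0$ that intersects $U$ satisfies
$$\mu(\mathcal C\cup\{T_0\})\le\mu(\mathcal C)+\varepsilon/2. \tag{3}$$

The claim implies the lemma. Start from $\mathcal C=\emptyset$, where $\mu\le\Phi(p)$. After at most $N$ steps we reach $|U|\le\varepsilon N$. Since $|\mathcal T|\le DN$, the final minimizer satisfies
$$\Phi(Y)\le\Phi(p)+\varepsilon N/2+\eta DNb^2=\Phi(p)+\varepsilon N.$$

To prove the claim, let $Y$ minimize $\Psi$ on $K(\mathcal C)$, let $g$ be a witness for $Y$, and put $c=\nabla\Psi(Y)$. Set
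$$\Lambda'=\Lambda+2\eta b,\qquad\rho=\frac{\sigma\Lambda D}{4\eta^2\varepsilon}.$$
Then $|c_T|\le\Lambda'$, and we may assume $\rho\le1$. We will find $T_0$ and a vector $Y'\in K(\mathcal C\cup\{T_0\})$ that differs from $Y$ in at most $JD$ coordinates and satisfies
$$\langle c,Y'-Y\rangle\le\Lambda'\rho. \tag{4}$$
Taylor's theorem then gives $\Psi(Y')\le\Psi(Y)+\Lambda'\rho+\sigma(JDb)^2/2$, which proves (3) for small $\sigma$.

If $c_{T_0}\le0$ for some $T_0$ that intersects $U$, raise $Y_{T_0}$ to $\max\{Y_{T_0},1\}$. This gives (4). So assume that $c_T>0$ for every $T$ that intersects $U$.

*First-order conditions.* As $K(\mathcal C)$ is convex, $Y$ also minimizes $\langle c,\cdot\rangle$ on it. The sets that intersect $U$ are not in $\mathcal C$. The entries of any witness are at most $1$, so its vectors have norm at most $\sqrt J<b$. It follows that $Y_T=\|g_T\|$ for these sets, and that $g$ minimizes $\sum_Tc_T\|g_T\|$ subject only to $g\ge0$ and $\sum_Tg_{T,S}=1$ for $S\in U$.

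Let $\mathcal A=\{T:g_T\ne0\}$. For a fixed $S\in U$, the partial derivatives
$$c_T\,g_{T,S}/Y_T\qquad(T\in\mathcal A,\ T\ni S)$$
are all equal. Otherwise a largest one would have $g_{T,S}>0$, and moving a little of this entry to a set with a smaller derivative would lower the objective. Call the common value $w_S$.

*Second-order conditions.* Consider the space
$$Z=\Bigl\{z\in\mathbb R^{\mathcal A}:\ \sum_{T\in\mathcal A}z_T\,g_T/Y_T=0\text{ in }\mathbb R^U\Bigr\},$$
where all vectors are extended by zeros. Its dimension is at least $|\mathcal A|-|U|$. For $z\in Z$ and small $|\tau|$, the vector $Y+\tau z$ lies in $K(\mathcal C)$, with witness $(1+\tau z_T/Y_T)g_T$ on $\mathcal A$. Minimality gives
$$z^{\mathsf T}\,\nabla^2\Phi(Y)\,z\ \ge\ 2\eta\|z\|^2\qquad(z\in Z).$$
So $\nabla^2\Phi(Y)$ has at least $\dim Z$ eigenvalues that are at least $2\eta$. The squares of its entries sum to at most $\sigma\Lambda DN$. Hence
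$$\dim Z\le\frac{\sigma\Lambda DN}{4\eta^2}\le\rho|U|,$$
and so $|\mathcal A|\le(1+\rho)|U|$.

*Choosing the set.* The entries of $g$ sum to $|U|$. Hence for some $T_0\in\mathcal A$, the entries of $g_{T_0}$ sum to at least $1/(1+\rho)\ge1-\rho$. Put
$$y=Y_{T_0},\qquad d=\frac1y\sum_Sg_{T_0,S}.$$
Then $yd\ge1-\rho$, so the inequality of the arithmetic and geometric means gives
$$(y+d)/2\ \ge\ \sqrt{1-\rho}\ \ge\ 1-\rho. \tag{5}$$

Set $Y'_{T_0}=1$. For every other $T\in\mathcal A$, let $Y'_T$ be the norm of $g_T$ after its entries in $T_0$ are deleted. Leave the remaining coordinates unchanged. Then $Y'\in K(\mathcal C\cup\{T_0\})$, and only the at most $JD$ sets that intersect $T_0$ are affected. For $T\in\mathcal A\setminus\{T_0\}$, concavity of the square root gives
$$c_T(Y_T-Y'_T)\ \ge\ \sum_{S\in T\cap T_0\cap U}\frac{c_T\,g_{T,S}^2}{2Y_T}\ =\ \frac12\sum_{S\in T\cap T_0\cap U}w_S\,g_{T,S}.$$
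Summing over these $T$, and using $w_S=c_{T_0}g_{T_0,S}/y$ for $S\in T_0\cap U$, we obtain
$$\sum_{T\ne T_0}c_T(Y_T-Y'_T)\ \ge\ \frac12\sum_{S\in T_0\cap U}w_S(1-g_{T_0,S})\ =\ \frac{c_{T_0}}2(d-y).$$
By (5),
$$\langle c,Y'-Y\rangle\ \le\ c_{T_0}(1-y)-\frac{c_{T_0}}2(d-y)\ =\ c_{T_0}\Bigl(1-\frac{y+d}2\Bigr)\ \le\ \Lambda'\rho.$$
This is (4), which completes the proof. □
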